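\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{Minimax estimation of quadratic density functionals\\ under mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the minimax rate for estimating the integral of the product of two marginal densities from a stationary $\beta$-mixing sequence. Every dimension, smoothness and polynomial mixing rate is covered, and joint densities are not assumed to exist. The upper and lower bounds agree up to constants, except for a logarithm in boundary cases. For smoothness at most $d/4$ they give a necessary and sufficient condition for the rate of independent data to be attainable. A median of seven incomplete $U$-statistics is rate optimal. It remains so for a wide range of strongly mixing classes, although strong mixing can make the problem strictly harder. We also construct an asymptotically normal estimator, and an estimator that adapts, up to logarithms, to both the smoothness and the mixing rate.
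\end{abstract}

\section{Introduction}

Let $\{(X_i,Y_i)\}_{i\ge1}$ be a strictly stationary sequence in $\R^d\times\R^d$ whose two components have marginal densities $p_X$ and $p_Y$. From its first $n$ terms we wish to estimate
\[
q=q_{1,1}:=\int_{\R^d}p_X(x)p_Y(x)\,dx .
\]
The components may depend on each other in any way. In particular $Y_i=X_i$ is allowed, which gives $q_{2,0}=\int p_X^2$, and similarly $q_{0,2}=\int p_Y^2$. These functionals determine the quadratic R\'enyi entropy $-\log q_{2,0}$ and the squared $L_2$-distance $q_{2,0}-2q_{1,1}+q_{0,2}$.

For independent data and densities of smoothness $\alpha$, the optimal mean square error has order $n^{-8\alpha/(4\alpha+d)}$ if $\alpha\le d/4$ and $n^{-1}$ otherwise (Bickel and Ritov, 1988, Birg\'e and Massart, 1995, Laurent, 1996, Gin\'e and Nickl, 2008). K\"allberg and Seleznjev (2013, Theorem 3) obtain these rates for every stationary $m$-dependent sequence with $\alpha\le1$ and densities in $L_3$. Their estimator counts close pairs of observations after discarding the pairs that are close in time. This removes the conditions on joint densities used by K\"allberg et al.\ (2013). They ask about wider classes of sequences, asymptotic normality, and the choice of the bandwidth and of the time gap.

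Less is known beyond $m$-dependence. Ahmad (1979) and Fan and Ullah (1999) prove consistency under weak dependence, and wavelet estimators are analysed by Hosseinioun et al.\ (2009) and Chesneau et al.\ (2013). For short memory linear processes, Sang et al.\ (2018) recover the rates of independent data by using the linear structure; see also Xiong and Xu (2024). The limit theory of Yoshihara (1976) and Giraudo (2026) for $U$-statistics of $\beta$-mixing data concerns a fixed kernel. To our knowledge, the minimax rate over a class defined only by a polynomial mixing rate has not been found before.

We find this rate for $\beta$-mixing. For example, if the densities are bounded and $\beta(j)\le Bj^{-b}$, the minimax mean square error has exponent
\[
\min\Big\{1,\ b,\ \frac{8\alpha}{4\alpha+d},\ \frac{8\alpha}{2\alpha+4\alpha/b+d}\Big\}.
\]
The last entry couples smoothness and dependence. It shows that summable coefficients do not guarantee the classical rate, although they do for estimation of the density itself (Viennet, 1997).

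The following notation is used. Let $a(j)$ be the supremum of $|\Pb(A\cap A')-\Pb(A)\Pb(A')|$ over $t$, events $A$ determined by the observations up to time $t$, and events $A'$ determined by those from time $t+j$ on. Let $\beta(j)$ be the supremum over $t$ of the total variation distance between the joint law of these two groups and the product of their laws. Then $a(j)\le\beta(j)$. For $\alpha>0$ put $\nu=\lceil\alpha\rceil$, $D_hf=f(\cdot+h)-f$, and
\[
|f|_\alpha:=\sup_{0<|h|\le1}|h|^{-\alpha}\|D_h^\nu f\|_2 .
\]
For $2\le r\le\infty$ and $K\ge1$, let $\cP=\cP(\alpha,r,K)$ consist of the densities with $|p|_\alpha\le K$ and $\|p\|_r\le K$. On this class $0\le q\le K^2$. The setting of K\"allberg and Seleznjev (2013) is $\alpha\le1$, $r=3$. Positive constants $c,C$ may depend on the fixed parameters, but not on $n$ or on the law of the sequence. All risk bounds are for $n$ larger than such a constant.

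Section 2 defines the estimators and states the results. Section 3 lists what remains open, and Section 4 gives the proofs.

\section{Results}

Fix $b,B>0$. We consider two classes of stationary sequences.
\begin{itemize}
\item[$\cM_\beta$:] $p_X,p_Y\in\cP$ and $\beta(j)\le Bj^{-b}$ for all $j\ge1$.
\item[$\cM_a$:] $p_X,p_Y\in\cP$ and $a(j)\le Bj^{-b}$ for all $j\ge1$.
\end{itemize}
The minimax risk is $\cR_n(\cM)=\inf_{\hat q}\sup_{\cM}\E(\hat q-q)^2$. At the single value $\alpha=d/2$ we take $r=\infty$; see Remark 1(iii). Define
\begin{gather*}
\tau:=\max\Big\{\frac{r-2}{r-1},\ \min\Big(1,\frac{4\alpha}{2\alpha+d}\Big)\Big\},\qquad \kappa:=b\tau,\\
\gamma:=\min\Big\{1,\ b,\ \frac{8\alpha}{4\alpha+d},\ \frac{8\alpha}{2\alpha+4\alpha/\kappa+d}\Big\},
\end{gather*}
with $\tau=1$ for $r=\infty$. The meaning of $\tau$ is that a set of probability $\mu$ contributes at most $C\mu^\tau$ to $q$. We also write
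\[
u:=\frac d{4\alpha},\qquad \lambda_0:=\max\Big\{1+u,\ \frac12+\frac1\kappa+u\Big\},\qquad\text{so that}\quad \frac2\gamma=\max\Big\{2,\frac2b,\lambda_0\Big\}.
\]
Put $\ell_n=\log n$ if $\kappa=2$ and $\alpha\le d/4$, or if $2\kappa=b+1$ and $\gamma=1$. In all other cases put $\ell_n=1$.

\subsection{Estimators based on medians of incomplete $U$-statistics}

Let $U$ be the uniform density on the centred ball of radius $1/2$, and let $\Lambda=U*U$. Write $\Lambda_\ep=\ep^{-d}\Lambda(\cdot/\ep)$, and define $U_\ep$ likewise. Our kernel is
\[
G_\ep:=\sum_{j=1}^\nu\theta_j\Lambda_{j\ep},\qquad \theta_j:=2(-1)^{j+1}\binom{2\nu}{\nu+j}\Big/\binom{2\nu}{\nu}.
\]
Here $\sum_j\theta_j=1$, and $G_\ep=\Lambda_\ep$ when $\alpha\le1$. Given a block length $N$, a set $I\subset\{1,\dots,N\}$, and integers $s,s'\ge0$ with $|s-s'|\ge2$, let
\[
S_{s,s'}:=\frac1{|I|^2}\sum_{i,j\in I}G_\ep(X_{sN+i}-Y_{s'N+j}).
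\]
Unless stated otherwise, $I=\{1,\dots,N\}$. For $\lambda>0$, let $\ep(N,\lambda)$ be the largest integer power of $2$ not exceeding $N^{-1/(2\alpha\lambda)}$. With $N=\lfloor n/28\rfloor$ and $\ep=\ep(N,\lambda)$, define
\[
\hat q_n(\lambda):=\text{the point of $[0,K^2]$ nearest to }\operatorname{median}\{S_{4l,4l+2}:l=0,\dots,6\}.
\]
The time gap is the idea of K\"allberg and Seleznjev (2013), used here with a gap of order $n$. Medians of decoupled $U$-statistics appear in Joly and Lugosi (2016), and medians of means under mixing in Lovas and Tukora (2026).

\begin{theorem}\label{th:main}
Let $d\ge1$, $\alpha>0$ and $b>0$.
\begin{itemize}
\item[(i)] $\displaystyle\sup_{\cM_\beta}\E(\hat q_n(2/\gamma)-q)^2\le C\ell_nn^{-\gamma}$.
\item[(ii)] $\cR_n(\cM_\beta)\ge cn^{-\gamma}$. If $\kappa=2$ and $\alpha\le d/4$, then $n^\gamma\cR_n(\cM_\beta)\to\infty$.
\end{itemize}
Part (ii) already holds for the subclass in which $Y_i=X_i$ is a reversible Markov chain.
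\end{theorem}

\begin{corollary}\label{cor}
Let $\alpha\le d/4$. Then $\cR_n(\cM_\beta)=O(n^{-8\alpha/(4\alpha+d)})$ if and only if
\[
b>\frac2\tau=\min\Big\{\frac{2(r-1)}{r-2},\ 1+\frac d{2\alpha}\Big\}.
\]
The same equivalence holds for $\cM_a$.
\end{corollary}

\begin{example}
(i) The threshold in Corollary \ref{cor} is $2$ for bounded densities, $\min\{4,1+d/(2\alpha)\}$ for $r=3$, and $1+d/(2\alpha)$ for $r=2$.

(ii) For bounded densities with $\alpha=d/4$, we have $\gamma=b$ if $b\le2/3$, $\gamma=4b/(3b+2)$ if $2/3\le b\le2$, and $\gamma=1$ if $b\ge2$.
\end{example}

\begin{remark}
(i) An $m$-dependent sequence satisfies $\beta(j)\le m^bj^{-b}$ for every $b$. Taking $b$ large and $r=2$ gives the rates of K\"allberg and Seleznjev (2013, Theorem 3), without the conditions $\alpha\le1$ and $p_X,p_Y\in L_3$.

(ii) In Theorems \ref{th:main} and \ref{th:ad}, $\Lambda$ may be any bounded even density on the unit ball. With the uniform density, the estimators are built from counts of close pairs.

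(iii) For $r<\infty$, the class $\cP(d/2,r,K)$ lies between $\cP(d/2,\infty,K)$ and $\cP(\alpha',r,K)$, for $\alpha'$ slightly below $d/2$. By continuity of $\gamma$, its minimax risk is $n^{-\gamma+o(1)}$.
\end{remark}

\subsection{Strong mixing and asymptotic normality}

Under strong mixing, distant blocks need not be close to independent in total variation. The rate is nevertheless often the same.

\begin{theorem}\label{th:strong}
\begin{itemize}
\item[(i)] Let $b>1$ and $\gamma':=\min\{\gamma,\,2(b+2)\alpha/(2\alpha+d)\}$. Then
\[
\sup_{\cM_a}\E(\hat q_n(2/\gamma')-q)^2\le C\ell_nn^{-\gamma'}.
\]
If $b\ge2$, or $\alpha\ge d/10$, or $r=2$, then $\gamma'=\gamma$, so this exponent is optimal.
\item[(ii)] For every $b>0$, $\cR_n(\cM_a)\ge cn^{-4\alpha(1+b)/(2\alpha+d)}$.
\end{itemize}
\end{theorem}

\begin{remark}
Fix $b<1$ and $r>2$. As $\alpha\to0$ we have $\gamma\sim8\alpha/d$, while the exponent in (ii) is asymptotic to $4(1+b)\alpha/d$. For small $\alpha$, the risk over $\cM_a$ therefore exceeds that over $\cM_\beta$ by a power of $n$.
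\end{remark}

To obtain the exact asymptotic variance we use almost all pairs of blocks. Suppose that $b>1$ and $\lambda_0<2$. Then $u<1$, so we can fix $\lambda$ with
\[
\max\{\lambda_0,\ 2/b,\ (2+4u)/(b+2)\}<\lambda<2.
\]
Let $J=\lceil\log n\rceil$, $N=\lfloor n/J\rfloor$ and $\ep=\ep(N,\lambda)$. Let $\bar S_n$ be the average of $S_{s,s'}$ over all $0\le s,s'<J$ with $s-s'\not\equiv0,\pm1\pmod J$. Put $t_n=n^{-1/2}\log n$, and let $\check q_n$ be the point of $[\hat q_n(2)-t_n,\hat q_n(2)+t_n]$ nearest to $\bar S_n$. Finally, set
\[
\Gamma_i:=\tfrac12\big(p_Y(X_i)+p_X(Y_i)\big),\qquad \sigma^2:=\Var\Gamma_1+2\sum_{j\ge1}\Cov(\Gamma_1,\Gamma_{1+j}).
\]

\begin{theorem}\label{th:clt}
Let $b>1$, $\alpha>d/4$ and $1/\kappa+d/(4\alpha)<3/2$. For each sequence in $\cM_a$, the series for $\sigma^2$ converges absolutely, and
\[
\E(\check q_n-q)^2=4\sigma^2n^{-1}+o(n^{-1}),\qquad \sqrt n(\check q_n-q)\stackrel{D}{\to}N(0,4\sigma^2).
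\]
\end{theorem}

\begin{remark}
These conditions describe the interior of the region $\gamma=1$. The limit law is the one conjectured by K\"allberg and Seleznjev (2013) under $m$-dependence, although their statistic uses a different set of pairs.
\end{remark}

\subsection{An adaptive estimator}

Now let $\alpha\le1$, so that $G_\ep=\Lambda_\ep\ge0$, and first let $Y_i=X_i$. Take $J=\lceil5000\log n\rceil$, $N=\lfloor n/(4J)\rfloor$, and the integer $z$ with $2^{z+1}\le N<2^{z+2}$. We use the index set $I=I_z$, where
\[
I_0=\{1\},\qquad I_{j+1}=I_j\cup\big(I_j+\max I_j+\lfloor2^j/z\rfloor\big).
\]
It has gaps at all scales, like the Cantor-type blocks of Merlev\`ede et al.\ (2009). Let $S^-(\ep)$ be the $\lceil J/400\rceil$-th smallest of the numbers $S_{4l,4l+2}$, $0\le l<J$, and define
\[
\hat q_n^{\rm ad}:=\min\Big\{\log n,\ \max_{0\le j\le3\log_2n}S^-(2^{-j})\Big\}.
\]
This estimator involves none of $\alpha,r,K,b,B$.

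\begin{theorem}\label{th:ad}
Let $0<\alpha\le1$ and $b>0$. Uniformly over the sequences in $\cM_\beta$ with $Y_i=X_i$,
\[
\E(\hat q_n^{\rm ad}-q_{2,0})^2\le C\ell_n\Big(\frac{\log n}n\Big)^{\gamma}+C\frac{(\log n)^{3+b}}{n^b}=O(n^{-\gamma}\log^4n).
\]
\end{theorem}

\begin{remark}
(i) The same bound is attainable for $q_{1,1}$. Let $V_i$ be $X_i$ or $Y_i$ according to independent fair coins. This sequence satisfies the same mixing bound and has density $p_V=(p_X+p_Y)/2\in\cP$. Now use $q_{1,1}=2\int p_V^2-(q_{2,0}+q_{0,2})/2$.

(ii) A logarithmic price for adapting to low smoothness is unavoidable already in the white noise model (Efromovich and Low, 1996). For independent data, Laurent (2005) maximizes penalized estimates. In our estimator the low order statistic replaces the penalty, which would depend on the unknown mixing rate.
\end{remark}

\section{Concluding remarks and further research}

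Theorem \ref{th:main} gives the minimax exponent for all polynomial $\beta$-mixing rates. The loss relative to independent data has a simple source. A part of the distribution with mass $k^{-b}$ may be observed in runs of $k$ identical values, and fine oscillations of the density can be hidden in that part.

Three questions are not settled here. The exact power of the logarithm is unknown when $\ell_n=\log n$. Under strong mixing we do not determine the exponent when $b\le1$ or $\gamma'<\gamma$. Finally, Theorem \ref{th:ad} is limited to $\alpha\le1$, and its logarithms and numerical constants have not been optimized; as they stand, the constants are too large for practical use.

\section{Proofs}

Densities are identified with the measures they define, and $\ep\le1$ is always an integer power of $2$. We have $1/\tau\le1/2+u$ if $\alpha\le d/2$, and $\tau=1$ otherwise. Hence
\begin{equation}\label{eq:expo}
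\frac{1+b}\kappa=\frac1\kappa+\frac1\tau\le\max\Big\{\lambda_0,\,1+\frac1b\Big\}\le\frac2\gamma .
\end{equation}
Put $\bar G_\ep=\sum_j|\theta_j|\Lambda_{j\ep}\ge|G_\ep|$. By Minkowski's inequality, $\bar G_\ep*p$ is a fixed multiple of an element of $\cP$ whenever $p\in\cP$.

\begin{lemma}\label{le:an}
Let $p,p'\in\cP$.
\begin{itemize}
\item[(i)] $|\int p'\,(G_\ep*p)-\int pp'|\le K^2\ep^{2\alpha}$. If $\alpha<d/4$, then $\|G_\ep*p\|_4\le C\ep^{\alpha-d/4}$.
\item[(ii)] If $0\le g\le p$ and $\mu=\int g$, then $\int gp'\le C\mu^\tau$. If also $\tau>1/2$, then $\int gp'^2\le C\mu^{2\tau-1}$.
\item[(iii)] $p\in L_{s+1}$ for $1\le s<1/(1-\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
The binomial formula gives
\[
p-G_\ep*p=\binom{2\nu}\nu^{-1}\int D_{-h}^\nu D_h^\nu p\;\Lambda_\ep(h)\,dh .
\]
Since $D_{-h}$ is the adjoint of $D_h$, the first claim follows, and so does $\|p-G_\ep*p\|_2\le C\ep^\alpha$. For $\ep\le1/2$, write
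\[
G_\ep*p-G_{2\ep}*p=G_\ep*(p-G_{2\ep}*p)-G_{2\ep}*(p-G_\ep*p).
\]
By Young's inequality, this function has $L_4$-norm at most $C\ep^{\alpha-d/4}$ and supremum norm at most $C\ep^{\alpha-d/2}$. Summing over dyadic scales completes (i). It also shows that $\|G_\ep*p\|_\infty\le C\ep^{\alpha-d/2}$ if $\alpha<d/2$, and that $\|p\|_\infty\le C$ if $\alpha>d/2$.

If $\tau=1$, the class is thus uniformly bounded, and (ii) and (iii) are clear. Let $\tau<1$, and put $\zeta=\tau/(1-\tau)=\max\{r-2,4\alpha/(d-2\alpha)\}$. We claim that
\begin{equation}\label{eq:tail}
\int_{\{p>H\}}p^2\le CH^{-\zeta},\qquad H\ge1 .
\end{equation}
The exponent $r-2$ comes from $\|p\|_r\le K$. For the other exponent and large $H$, choose $\ep\asymp H^{-2/(d-2\alpha)}$ with $\|G_\ep*p\|_\infty\le H/2$. Then $p\le2|p-G_\ep*p|$ on $\{p>H\}$, so the integral is at most $C\ep^{2\alpha}$. This proves \eqref{eq:tail}.

Summing over the levels $2^jH$ gives $\int_{\{p>H\}}p^{s+1}\le C_sH^{s-1-\zeta}$ for $1\le s<1+\zeta$, and hence (iii). Apply this bound to $\bar p=(p+p')/2\in\cP$. As $g,p'\le2\bar p$,
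\[
\int gp'^s\le C_s(H^s\mu+H^{s-1-\zeta}).
\]
Taking $H=\mu^{\tau-1}$ and $s=1,2$ proves (ii).
\end{proof}

The next lemma extends the variance inequality of Viennet (1997) from $\beta$-mixing to strong mixing. We use Grothendieck's theorem in the following form (Pisier, 2012, Section 2). If a real bilinear form on functions on two finite sets is bounded by $M\|f\|_\infty\|g\|_\infty$, then there are probability measures $\pi_1,\pi_2$ for which it is bounded by $2M\|f\|_{L_2(\pi_1)}\|g\|_{L_2(\pi_2)}$.

\begin{lemma}\label{le:var}
Let $\{X_i\}$ be stationary with marginal density $p$. There are functions $0\le w_j\le1$, with $w_0=1$ and $\int w_jp\le2a(j)$ for $j\ge1$, such that
\[
\Var\sum_{i\in I}f(X_i)\le24|I|\sum_{j=0}^{k-1}\int f^2w_jp
\]
whenever $\int f^2p<\infty$ and $I$ is contained in $k$ consecutive integers.
\end{lemma}

\begin{proof}
Fix $j\ge1$. Write $\pi$ for the marginal law and $T(f,g)=\Cov(f(X_1),g(X_{1+j}))$. It suffices to find $0\le w\le1$ with $\pi(w)\le2a(j)$ and
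\begin{equation}\label{eq:cov}
|T(f,g)|\le6\,\pi\big(w(f^2+g^2)\big).
\end{equation}

First replace the observations by their cells in a finite partition, ignoring null cells. The classical bound $|T(f,g)|\le4a(j)\|f\|_\infty\|g\|_\infty$ and Grothendieck's theorem give
\[
|T(f,g)|\le4\pi\big(v(f^2+g^2)\big),\qquad v:=a(j)\,d(\pi_1+\pi_2)/d\pi .
\]
Let $A=\{v>1\}$, so that $\pi(A)\le\pi(v)=2a(j)$. Decompose
\[
T(f,g)=T(f\one_{A^c},g\one_{A^c})+T(f\one_A,g)+T(f\one_{A^c},g\one_A).
\]
For the first term use the preceding bound. With $e_1(y)=\Pb(X_1\in A\mid X_{1+j}=y)$, the inequality $2|xy|\le x^2+y^2$ gives
\[
|T(f\one_A,g)|\le\pi(\one_Af^2)+\tfrac12\pi\big((e_1+\pi(A))g^2\big).
\]
The third term is bounded symmetrically, using $e_2(x)=\Pb(X_{1+j}\in A\mid X_1=x)$. Thus \eqref{eq:cov} holds with
\[
6w=4\min(v,1)+\tfrac12\big(e_1+e_2+\pi(A)\big).
\]
The right side is at most $6$ and has mean at most $11a(j)$, as required.

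Now take increasing finite partitions that generate the Borel sets, and let $w$ be a weak limit point in $L_2(\pi)$ of the corresponding weights. Inequality \eqref{eq:cov} is linear in $w$, so it holds for all $f,g$ measurable with respect to one of the partitions. By density it holds on $L_2(\pi)$.
\end{proof}

We next split an empirical measure into a part with controlled variance and a part with small expected mass.

\begin{lemma}\label{le:split}
Assume that $\beta(j)\le Bj^{-b}$, or that $b>1$ and $a(j)\le Bj^{-b}$. Let $I\subset\{1,\dots,N\}$ with $|I|\ge N/4$, let $P=|I|^{-1}\sum_{i\in I}\delta_{X_i}$, and let $k\ge1$. On an extension of the probability space there are random finite positive measures $\tilde P,P'$, and there are nonrandom functions $g_1,\dots,g_k$, such that
\[
0\le g_j\le Cp_X,\quad \int g_j\le Cj^{-b},\quad \E\tilde P=p_X,\quad |P-\tilde P|\le P',\quad \E P'\le g_k,
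\]
and, for bounded $f$,
\[
\Var\int f\,d\tilde P\le\frac1N\int f^2\rho,\qquad \rho:=g_1+\dots+g_k .
\]
If $b>1$, then $\tilde P$ and $P'$ are functions of $P$ and are dominated by $P+p_X$.
\end{lemma}

\begin{proof}
Let $b>1$. Put $w^*=\min\{1,k^{-1}\sum_{j\ge k}w_j\}$ and $A=\{w^*=1\}$. Then $\int w^*p_X\le Ck^{-b}$. Define
\[
\tilde P=\one_{A^c}P+\one_Ap_X,\qquad P'=\one_A(P+p_X),\qquad g_j=96(w_{j-1}+w^*)p_X .
\]
On $A^c$ we have $\sum_{j\ge0}w_j=\sum_{j<k}(w_j+w^*)$. The variance bound is therefore Lemma \ref{le:var} applied to $f\one_{A^c}$. The other claims are immediate.

Let $b\le1$, and cut the sequence into consecutive blocks of length $k$. Berbee's (1979) coupling, used as in Viennet (1997), gives a sequence $\{X_i^*\}$ with the following properties. Each block has the law of the original block and differs from it with probability at most $\beta(k)$. The odd blocks are independent, and so are the even blocks. Put
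\[
\tilde P=\frac1{|I|}\sum_{i\in I}\delta_{X_i^*},\qquad P'=\frac1{|I|}\sum_{i\in I}\one\{X_i\ne X_i^*\}(\delta_{X_i}+\delta_{X_i^*}).
\]
Apply Lemma \ref{le:var} within each block, and treat the two parities separately. This gives the variance bound with $g_j=192w_{j-1}p_X$. The measure $\E P'$ is at most $2p_X$ and has mass at most $2\beta(k)$, so we may add its density to $g_k$.
\end{proof}

Fix $\lambda\ge\lambda_0$ and $I\subset\{1,\dots,N\}$ with $|I|\ge N/4$. Set
\[
\Delta=N^{-1/\lambda},\qquad \ep=\ep(N,\lambda),\qquad k=\lceil\Delta^{-1/\kappa}\rceil,
\]
so that $\ep^{2\alpha}\asymp k^{-\kappa}\asymp\Delta$. Write $\cG(\mu,\mu')=\iint G_\ep(x-y)\mu(dx)\mu'(dy)$, and define $\bar\cG$ in the same way from $\bar G_\ep$. Each statistic $S=S_{s,s'}$ equals $\cG(P,Q)$, where $P$ and $Q$ are the empirical measures of an $X$-block and a $Y$-block more than $N$ time units apart. Define $L$ and $R$ by
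\begin{equation}\label{eq:dec}
S-q=L+R,\qquad L=\cG(P-p_X,p_Y)+\cG(p_X,Q-p_Y).
\end{equation}
Apply Lemma \ref{le:split} to both blocks, and put $\xi=\tilde P-p_X$ and $\eta=\tilde Q-p_Y$. Then
\[
R=\big(\cG(p_X,p_Y)-q\big)+\cG(\xi,\eta)+\cG(P-\tilde P,Q-p_Y)+\cG(\xi,Q-\tilde Q).
\]
By Lemma \ref{le:an}(i),
\begin{equation}\label{eq:R}
|R|\le K^2\Delta+|\cG(\xi,\eta)|+W,\qquad W:=\bar\cG(P',Q+p_Y)+\bar\cG(\tilde P+p_X,Q').
\end{equation}
Let $\E^\circ$ denote expectation when $(P,\tilde P,P')$ and $(Q,\tilde Q,Q')$ are made independent. Put $\ell'=\log N$ if $\kappa=2$ and $\lambda=\lambda_0$, and $\ell'=1$ otherwise. Note that $\ell'\le\ell_N$ when $\lambda\ge2/\gamma$.

\begin{lemma}\label{le:ind}
Let $p_X,p_Y\in\cP$, and assume the mixing condition of Lemma \ref{le:split}.
\begin{itemize}
\item[(i)] $\E^\circ W\le C\Delta$ and $\E^\circ\cG(\xi,\eta)^2\le C\ell'\Delta^2$.
\item[(ii)] If $\lambda\ge2/\gamma$, then $\E|L|+\E^\circ|L|\le C\ell_N^{1/2}\Delta$.
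\end{itemize}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{le:an}(ii), the first term of $W$ has mean at most $2\int g_k\,(\bar G_\ep*p_Y)\le Ck^{-\kappa}$. The second term is treated alike.

For either block, Lemma \ref{le:an}(ii) gives $\int g_ig_j\le Cj^{-\kappa}$ for $i\le j$. Hence $\|\rho\|_2^2\le C\sum_{j\le k}j^{1-\kappa}$, and
\begin{equation}\label{eq:rho}
N^{-2}\ep^{-d}\|\rho\|_2^2\le C\Delta^{2\lambda-2u}\sum_{j\le k}j^{1-\kappa}\le C\ell'\Delta^2 .
\end{equation}
For the last step, the sum is $O(1)$, $O(\log N)$ or $O(\Delta^{1-2/\kappa})$ according as $\kappa>2$, $\kappa=2$ or $\kappa<2$, and $\lambda\ge\lambda_0$. Now use the variance bound of Lemma \ref{le:split} twice, the first time conditionally on $\eta$. With Young's inequality this gives
\[
\E^\circ\cG(\xi,\eta)^2\le N^{-2}\iint G_\ep(x-y)^2\rho_X(x)\rho_Y(y)\,dx\,dy\le CN^{-2}\ep^{-d}\|\rho_X\|_2\|\rho_Y\|_2 ,
\]
and \eqref{eq:rho} applies.

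(ii) We bound the two terms of $L$ separately, so their joint law plays no role. With $f=G_\ep*p_Y$,
\[
\E|\cG(P-p_X,p_Y)|\le Ck^{-\kappa}+V^{1/2},\qquad V:=N^{-1}\int f^2\rho_X .
\]
If $\alpha<d/4$, Lemma \ref{le:an}(i) and \eqref{eq:rho} give
\[
V\le N^{-1}\|f\|_4^2\|\rho_X\|_2\le C\ep^{2\alpha}N^{-1}\ep^{-d/2}\|\rho_X\|_2\le C\ell_N\Delta^2 .
\]
If $\alpha\ge d/4$, then $\tau\ge2/3$, and Lemma \ref{le:an}(ii) gives $V\le CN^{-1}\sum_{j\le k}j^{b-2\kappa}$. For $2\kappa>b+1$ this is at most $C/N\le C\Delta^2$. For $2\kappa=b+1$ it is at most $CN^{-1}\log N\le C\ell_N\Delta^2$. For $2\kappa<b+1$ it is at most $C\Delta^2k^{1+b}/N$, and $k^{1+b}\le CN$ by \eqref{eq:expo}. The other term of $L$ is symmetric.
\end{proof}

\begin{lemma}\label{le:strong}
Let the sequence belong to $\cM_a$ with $b>1$, and let $\lambda\ge\max\{\lambda_0,2/b,(2+4u)/(b+2)\}$. Then
\[
\Pb\big(|R|>t\sqrt{\ell'}\,\Delta\big)\le C(t^{-2/3}+N^{-b}),\qquad t\ge1 .
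\]
\end{lemma}

\begin{proof}
We use the inequality of Dehling and Philipp (1982). If $Z,Z'$ take values in a separable Hilbert space, have norms at most $M$, and have strong mixing coefficient $a$, then
\begin{equation}\label{eq:DP}
|\E\langle Z,Z'\rangle-\langle\E Z,\E Z'\rangle|\le10aM^2 .
\end{equation}
For a signed measure $\mu$, let $\Phi\mu=(|\theta_j|^{1/2}U_{j\ep}*\mu)_{j\le\nu}\in L_2(\R^d)^\nu$. Then $\bar\cG(\mu,\mu')=\langle\Phi\mu,\Phi\mu'\rangle$ and $\cG(\mu,\mu')=\langle\Phi\mu,\Theta\Phi\mu'\rangle$, where the isometry $\Theta$ multiplies coordinate $j$ by the sign of $\theta_j$. Also, $|\mu|\le\mu'$ implies $\|\Phi\mu\|\le\|\Phi\mu'\|$.

Put $v=1+N^{-1}\ep^{-d}$. The conditions on $\lambda$ give $N^{-b/2}v\le C\Delta$. Apply Lemma \ref{le:var} to $U_{j\ep}(x-\cdot)$ and integrate over $x$. Since $\sum_ja(j)<\infty$, this gives $\E\|\Phi(P+p_X)\|^2\le Cv$. The event
\[
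F=\{\|\Phi(P+p_X)\|^2\le t^{2/3}v\}
\]
therefore fails with probability at most $Ct^{-2/3}$. The same holds for the analogous event $F'$ for $Q$.

The measures $|\xi|$, $P'$ and $\tilde P+p_X$ are functions of $P$ dominated by $2(P+p_X)$, and likewise for $Q$. Apply \eqref{eq:DP} to $\one_F(\Phi\xi)^{\otimes2}$ and $\one_{F'}(\Theta\Phi\eta)^{\otimes2}$, and also to the two truncated inner products in $W$. By Lemma \ref{le:ind}(i),
\begin{align*}
\E\big[\one_{F\cap F'}\cG(\xi,\eta)^2\big]&\le C\ell'\Delta^2+CN^{-b}t^{4/3}v^2\le Ct^{4/3}\ell'\Delta^2,\\
\E\big[\one_{F\cap F'}W\big]&\le C\Delta+CN^{-b}t^{2/3}v\le C\Delta(1+t^{2/3}N^{-b/2}).
\end{align*}
The claim follows from \eqref{eq:R}, Markov's inequality, and $t^{-1/3}N^{-b/2}\le t^{-2/3}+N^{-b}$.
\end{proof}

The lower bounds use independence Metropolis chains. Chains with long holding times are classical test cases for mixing conditions (Doukhan et al., 1994), and the monotone coupling below is that of Corcoran and Tweedie (2002).

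\begin{lemma}\label{le:chain}
There is $c_0=c_0(b,B)>0$, with $c_0\sum_{i\ge0}2^{-ib}\le1/2$, for which the following holds. Let $p$ be a density, and let $T:\R^d\to\{1,2,4,\dots\}$ satisfy $\int_{\{T=t\}}p\le c_0t^{-b}$ for $t\ge2$. Put $Z=\int p/T\in[1/2,1]$. Take independent variables $X_1\sim p$, $V_i\sim p/(ZT)$, and $\upsilon_i$ uniform on $[0,1]$. For $i\ge2$ let
\[
X_i=V_i\ \text{ if }\upsilon_i\le T(V_i)/T(X_{i-1}),\qquad X_i=X_{i-1}\ \text{ otherwise}.
\]
Then $\{X_i\}$ is a stationary reversible Markov chain with $\beta(j)\le Bj^{-b}$.
\end{lemma}

\begin{proof}
An accepted move from $x\sim p$ to $y$ has the symmetric density $p(x)p(y)/(Z\max\{T(x),T(y)\})$. This gives reversibility and stationarity.

Run two copies with the same $V_i,\upsilon_i$, starting from $x$ and $x'$ with $T(x)\ge T(x')$. While the first copy rejects, the proposals have $T(V_i)<T(x)$, so the order of the $T$-values persists. When it accepts, so does the second copy, and they merge. At each step this has probability at least $1/T(x)$. Averaging over independent stationary starting points gives
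\[
\beta(j)\le2\int(1-1/T)^jp\le2c_0\sum_{i\ge1}2^{-ib}e^{-j2^{-i}}\le C_bc_0j^{-b}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Take $\lambda=2/\gamma$ and $\Delta_*=\ell_n^{1/2}\Delta$. By \eqref{eq:dec}, \eqref{eq:R} and Lemma \ref{le:ind}, $\E^\circ|S-q|\le C\Delta_*$. The law of $(P,Q)$ is within $\beta(N)$ of the product law. Hence
\begin{equation}\label{eq:one}
\Pb(|S-q|>t\Delta_*)\le C(t^{-2/3}+N^{-b}),\qquad t\ge1 .
\end{equation}
If $|\hat q_n-q|>t\Delta_*$, then at least four of the seven statistics deviate by this much. They use time intervals more than $N$ apart. So the probability that four given ones deviate is at most the product of the four probabilities plus $3a(N)$. Therefore
\begin{equation}\label{eq:med}
\Pb(|\hat q_n-q|>t\Delta_*)\le C(t^{-8/3}+N^{-b}),\qquad t\ge1 .
\end{equation}
Since $|\hat q_n-q|\le K^2$, integration gives $\E(\hat q_n-q)^2\le C(\Delta_*^2+N^{-b})\le C\ell_nn^{-\gamma}$.

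\medskip
(ii) Let $Y_i=X_i$. It suffices to construct densities in $\cP(\alpha,r,K')$ for some constant $K'$. Indeed, multiplying the observations by $A\ge1$ preserves the mixing coefficients, multiplies $q$ by $A^{-d}$, and multiplies $|p|_\alpha$ and $\|p\|_r$ by at most $A^{-d/2}$.

We use Le Cam's bound (Tsybakov, 2009, Chapter 2). Let $\Pb_0$ and $\Pb_1$ be mixtures of sample laws from the class, supported on two ranges of $q$ that are separated by a gap of length $2s$. Then
\begin{equation}\label{eq:LC}
\cR_n\ge\frac{s^2}2\int\min(d\Pb_0,d\Pb_1)\ge\frac{s^2}{4(1+\chi^2(\Pb_1,\Pb_0))}.
\end{equation}
Fix smooth densities $\varphi,\varphi_0,\varphi_1$ with disjoint compact supports, such that $\varphi=1$ on $[0,1/2]^d$ and $\|\varphi_0\|_2\ne\|\varphi_1\|_2$. Fix also a smooth $\psi\not\equiv0$ supported in $(0,1)^d$, with $\int\psi=0$ and $|\psi|\le1$.

\smallskip
\emph{The bound $n^{-1}$.} Compare independent samples from $(\frac12+s)\varphi_0+(\frac12-s)\varphi_1$ for $s=0$ and $s=n^{-1/2}$. The functionals differ by at least $cn^{-1/2}$, and $1+\chi^2\le e^4$.

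\smallskip
\emph{The bound $n^{-b}$.} Take a power of two $t\in[4n,8n)$ and put $\mu=c_0t^{-b}$. Let $T=t$ on the support of $\varphi$ and $T=1$ elsewhere. Apply Lemma \ref{le:chain} to $p_i=(1-\mu)\varphi_i+\mu\varphi$, $i=0,1$. The two functionals differ by at least $c$. From the support of $\varphi$, a proposal is accepted with probability $1/(Zt)\le1/(2n)$. So both sample laws dominate $\mu/2$ times the law of $(V,\dots,V)$ with $V\sim\varphi$. Now \eqref{eq:LC} gives $\cR_n\ge cn^{-b}$.

If $\alpha>d/2$, then $\kappa=b$ and $u<1/2$, so $\gamma=\min(1,b)$ and the proof is complete. From now on $\alpha\le d/2$, so that
\begin{equation}\label{eq:emb}
\kappa(2\alpha+d)\ge4\alpha b .
\end{equation}

\emph{A base density.} Let $\cT\subset\{1,2,4,\dots\}$ have $J$ elements, and let $\vartheta=d/(d+2\alpha)$. The constants below do not depend on $\cT$. For $t\in\cT$ define a mass, a height and a width by
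\[
\mu_t=c_0t^{-b},\qquad H_t=J^{-\vartheta}t^{b-\kappa},\qquad e_t^d=\mu_t/H_t=c_0J^\vartheta t^{\kappa-2b}.
\]
Set
\[
p_0=\Big(1-\sum_{t\in\cT}\mu_t\Big)\varphi+\sum_{t\in\cT}H_t\,\varphi\Big(\frac{\cdot-x_t}{e_t}\Big),
\]
where the points $x_t$ place all the supports more than $\nu$ apart. Let $T=t$ on the bump with index $t$, and $T=1$ elsewhere.

The $\nu$-th differences of the bumps have disjoint supports, so \eqref{eq:emb} gives
\[
|p_0|_\alpha^2\le C+C\sum_tH_t^2e_t^{d-2\alpha}\le C+\frac CJ\sum_tt^{(4\alpha b-\kappa(2\alpha+d))/d}\le C .
\]
If $r=\infty$, then $\kappa=b$ and $H_t\le1$. If $r<\infty$, then
\[
\|p_0\|_r^r\le C+CJ^{-\vartheta(r-1)}\sum_tt^{-b[1-(1-\tau)(r-1)]} .
\]
The bracket is nonnegative. If it is positive, the sum is bounded. If it is zero, then $r-1=1/(1-\tau)\ge1/\vartheta$. In every case $\|p_0\|_r\le C$.

\smallskip
\emph{Perturbations.} We add oscillations with random signs, as in Birg\'e and Massart (1995), but with relative size proportional to the holding time. Put
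\[
\Sigma=\sum_{t\in\cT}t^2H_t\mu_t=c_0J^{-\vartheta}\sum_{t\in\cT}t^{2-\kappa}.
\]
Suppose that $h>0$ satisfies
\begin{equation}\label{eq:cond}
n^2h^{4\alpha+d}\le\Sigma,\qquad\text{and}\qquad t\le n,\quad t^2h^{2\alpha}\le\Sigma,\quad 2h\le e_t\quad\text{for all }t\in\cT .
\end{equation}
On the cube $x_t+[0,e_t/2]^d$ we have $p_0=H_t$. Pack into it $\lfloor e_t/(2h)\rfloor^d\asymp e_t^d/h^d$ disjoint cubes $x_{t,j}+(0,h)^d$. With $\delta=h^\alpha\Sigma^{-1/2}$ and signs $\omega_{t,j}=\pm1$, let
\[
p_\omega=p_0+f_\omega,\qquad f_\omega=\delta\sum_{t,j}\omega_{t,j}\,tH_t\,\psi\Big(\frac{\cdot-x_{t,j}}h\Big).
\]
Since $\delta t\le1$, we have $0\le p_\omega\le2p_0$. Moreover,
\[
\|p_\omega\|_2^2-\|p_0\|_2^2=\|f_\omega\|_2^2\asymp\delta^2\Sigma=h^{2\alpha}.
\]
The derivatives of $f_\omega$ of order $\nu$ have $L_2$-norm at most $Ch^{-\nu}\|f_\omega\|_2$. Hence
\[
\|D_y^\nu f_\omega\|_2\le C\min(1,|y|/h)^\nu h^\alpha\le C|y|^\alpha,
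\]
and $p_\omega\in\cP(\alpha,r,K')$.

Let $\Pb_0$ be the sample law of the chain of Lemma \ref{le:chain} for $p_0$, and let $\Pb_1$ be the uniform mixture of the laws for $p_\omega$. The masses of the sets $\{T=t\}$, and hence $Z$, are the same for all these densities. The sample is one fixed function of $X_1,V_2,\dots,V_n$ and the $\upsilon_i$. Thus, for independent uniform sign vectors $\omega,\omega'$,
\begin{align*}
1+\chi^2(\Pb_1,\Pb_0)&\le\E\Big(1+\int\frac{f_\omega f_{\omega'}}{p_0}\Big)\Big(1+\int\frac{f_\omega f_{\omega'}}{ZTp_0}\Big)^{n-1}\\
&\le\E\exp\Big(\sum_{t,j}z_t\,\omega_{t,j}\omega'_{t,j}\Big)\le\exp\Big(\frac12\sum_{t,j}z_t^2\Big),
\end{align*}
where
\[
z_t=\Big(1+\frac{n-1}{Zt}\Big)\delta^2t^2H_th^d\|\psi\|_2^2\le3n\delta^2tH_th^d .
\]
We have $\sum_{t,j}z_t^2\le9n^2\delta^4h^d\Sigma=9n^2h^{4\alpha+d}/\Sigma\le9$. By \eqref{eq:LC}, condition \eqref{eq:cond} implies
\begin{equation}\label{eq:low}
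\cR_n(\cM_\beta)\ge ch^{4\alpha}.
\end{equation}

\emph{Choice of $\cT$.} First let $\cT=\{1,2,\dots,2^{J-1}\}$ with $J$ fixed, and $h=(\Sigma/n^2)^{1/(4\alpha+d)}$. Then \eqref{eq:cond} holds for large $n$, and
\[
\liminf_{n\to\infty}n^{8\alpha/(4\alpha+d)}\cR_n(\cM_\beta)\ge c\,\Sigma^{4\alpha/(4\alpha+d)}.
\]
The choice $J=1$ gives the third entry of $\gamma$. If $\kappa=2$, then $\Sigma=c_0J^{1-\vartheta}$ is arbitrarily large, which proves the divergence claim.

The fourth entry is smaller than the third only if $\kappa<2$. In that case take $\cT=\{t\}$ and $h=c_1t^{-\kappa/(2\alpha)}$, so that $\Sigma=c_0t^{2-\kappa}$. For small $c_1$ we have $t^2h^{2\alpha}\le\Sigma$, and $2h\le e_t$ by \eqref{eq:emb}. The first condition in \eqref{eq:cond} reads $c_1^{4\alpha+d}n^2\le c_0t^{2\kappa\lambda_0}$. It holds for a power of two $t\asymp n^{1/(\kappa\lambda_0)}$, and $t\le n$ for large $n$ because $\kappa\lambda_0>1$. Now \eqref{eq:low} gives $\cR_n(\cM_\beta)\ge ct^{-2\kappa}\ge cn^{-2/\lambda_0}$, as required.
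\end{proof}

\begin{proof}[Proof of Theorem \ref{th:strong}]
(i) Here $\lambda=2/\gamma'=\max\{2/\gamma,(2+4u)/(b+2)\}$. Lemmas \ref{le:ind}(ii) and \ref{le:strong} give \eqref{eq:one}. The derivation of \eqref{eq:med} from \eqref{eq:one} used only $a(N)$, so the risk bound follows.

For $\gamma'=\gamma$ it suffices that $(b+2)\lambda_0\ge2+4u$. This is clear if $b\ge2$. If $1<b<2$ and $\alpha\ge d/10$, then $u\le5/2$, and $\kappa\le b$ gives
\[
(b+2)\lambda_0-2-4u\ge\frac b2+\frac2b-(2-b)u\ge\frac{(b-1)(3b-2)}b>0 .
\]
If $r=2$ and $\alpha<d/10$, use $\lambda_0\ge(1+1/b)(1/2+u)$ and $(b+2)(1+1/b)\ge4$. Optimality follows from $\cM_\beta\subset\cM_a$.

\medskip
(ii) Pack $M\asymp h^{-d}$ disjoint cubes $x_j+(0,h)^d$ into $[0,1/2]^d$, where $h^\alpha\le1/2$. For $\omega\in[-1,1]^M$ let
\[
p_\omega=\varphi+h^\alpha\sum_j\omega_j\psi\big((\cdot-x_j)/h\big).
\]
As before, $p_\omega\in\cP(\alpha,r,K')$. Let $\{\omega(i)\}_{i\in\mathbb Z}$ be the stationary chain which, at each step, is redrawn uniformly from $[-1,1]^M$ with probability $1/n$ and otherwise stays put. Given this chain, draw independent $X_i\sim p_{\omega(i)}$, and put $Y_i=X_i$. The marginal density is $\varphi$.

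Take $A\in\sigma(X_i,i\le0)$ and $A'\in\sigma(X_i,i\ge j)$. Put $F(\omega)=\Pb(A\mid\omega(0)=\omega)$ and $F'(\omega)=\Pb(A'\mid\omega(j)=\omega)$. For uniform $\omega$,
\[
\Pb(A\cap A')-\Pb(A)\Pb(A')=(1-1/n)^j\Cov(F(\omega),F'(\omega)).
\]
The number of observations from the last redraw up to time $0$ has mean $n$ and is independent of $\omega(0)$. Given that this number is $t$, the conditional probability of $A$ is $F_t(\omega)=\int\phi_t\,p_\omega^{\otimes t}$, where $0\le\phi_t\le1$ does not depend on $\omega$. The Fisher information matrix of $p_\omega$ is diagonal, with entries at most $2h^{2\alpha+d}$. The Cauchy--Schwarz inequality applied to the score therefore gives $|\nabla F_t|^2\le2th^{2\alpha+d}$. The Poincar\'e constant of $[-1,1]^M$ does not depend on $M$, so by convexity $\Var F(\omega)\le Cnh^{2\alpha+d}$. The same holds for $F'$. Consequently,
\[
a(j)\le Cnh^{2\alpha+d}e^{-j/n}\le Bj^{-b}\qquad\text{if } h^{2\alpha+d}=c_1n^{-1-b}\text{ with $c_1$ small}.
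\]

The set $\Omega_0=\{\omega:\sum_j\omega_j^2\ge M/6\}$ has probability at least $1/5$. On it, $\|p_\omega\|_2^2\ge\|\varphi\|_2^2+ch^{2\alpha}$. With probability at least $e^{-1}$ there is no redraw at times $2,\dots,n$. So the sample law dominates $1/(5e)$ times the uniform mixture of the laws $p_\omega^{\otimes n}$, $\omega\in\Omega_0$. Now \eqref{eq:LC} gives $\cR_n(\cM_a)\ge ch^{4\alpha}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The condition is $\kappa>2$, and it is necessary by Theorem \ref{th:main}(ii). Suppose that it holds. Then $b>2$ and $\gamma'=\gamma=8\alpha/(4\alpha+d)$. Also $\ell_n=1$: if $\gamma=1$, then $\tau\ge2/3$, and so $2\kappa-b\ge\kappa/2>1$. Theorem \ref{th:strong}(i) gives sufficiency.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:clt}]
We have $\gamma'=\gamma=1$ and $\tau>2/3$. By \eqref{eq:expo}, $b(2\tau-1)=2\kappa-b>1$, so $\ell_n=\ell'=1$. Every block occurs equally often in each position in $\bar S_n$. Averaging \eqref{eq:dec} therefore gives $\bar S_n-q=L_n+R_n$, where
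\[
L_n=\frac1{JN}\sum_{i\le JN}\big(G_\ep*p_Y(X_i)+G_\ep*p_X(Y_i)-2\cG(p_X,p_Y)\big).
\]
Since $\lambda<2$, we can choose $\delta>0$ with $n^\delta\Delta=o(n^{-1/2})$. Lemma \ref{le:strong} and a union bound give
\begin{equation}\label{eq:rem}
\E\min(|R_n|,2t_n)^2\le n^{2\delta}\Delta^2+Ct_n^2J^2(n^{-2\delta/3}+N^{-b})=o(n^{-1}).
\end{equation}

By Lemma \ref{le:an}(iii), there is $s>2$ with $\E\Gamma_1^s<\infty$ and $\sum_ja(j)^{1-2/s}<\infty$. Under these two conditions, Ibragimov's (1962) theorem states that the series for $\sigma^2$ converges absolutely and that $n^{-1/2}\sum_{i\le n}(\Gamma_i-q)$ tends in law to $N(0,\sigma^2)$, with convergence of variances.

By Lemma \ref{le:var}, the mean square of $L_n-2(JN)^{-1}\sum_{i\le JN}(\Gamma_i-q)$ is at most
\[
\frac Cn\sum_{j\ge0}\int(G_\ep*p_Y-p_Y)^2w_jp_X
\]
plus the symmetric expression. Each integral tends to zero, since $p_X,p_Y\in L_3$. By Lemma \ref{le:an}(ii), the $j$-th integral is at most $C(j+1)^{b-2\kappa}$, which is summable. The bound is thus $o(n^{-1})$. Hence $\sqrt nL_n\to N(0,4\sigma^2)$ in law and $n\E L_n^2\to4\sigma^2$. In particular, $nL_n^2$ is uniformly integrable.

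Projection onto an interval is a contraction, so
\[
|\check q_n-q-L_n|\le\min(|R_n|,2t_n)+(|L_n|-t_n/2)_++(|\hat q_n(2)-q|-t_n/2)_+ .
\]
The first term has mean square $o(n^{-1})$ by \eqref{eq:rem}, and so does the second by uniform integrability. By \eqref{eq:med}, the third has mean square at most $Cn^{-1}(\log n)^{-2/3}+Cn^{-b}=o(n^{-1})$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ad}]
We use the inequality of Feige (2006): the average of $M$ independent nonnegative variables with common mean $\mu$ is at most $(1+1/M)\mu$ with probability at least $1/13$. (The sharp constant is $1/e$; see Fu et al., 2026.)

By construction, $\max I\le\frac32\,2^z\le N$ and $|I|=2^z>N/4$. For each $M=2^{z-j}$, the set $I$ is a union of $M$ consecutive translates of $I_j$, at distances greater than $2^j/z>N/(4Mz)$. A statistic $S=\cG(P,Q)$ thus uses $2M$ separated pieces. Their joint law is within $2MB(4Mz/N)^b$ of the product law. Let $M$ be the largest power of two for which this bound is at most $1/2000$. Then
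\[
M\asymp(n/\log^2n)^{b/(1+b)},
\]
and $1\le M\le2^z$ for large $n$.

Under the product law, apply Feige's inequality to $\cG(P,Q)$ given $Q$, and then to $\cG(p_X,Q)$. Young's inequality gives $\cG(p_X,p_X)\le q$. Hence, under the true law and for \emph{every} bandwidth,
\begin{equation}\label{eq:up}
\Pb\big(S\le(1+1/M)^2q\big)\ge\frac1{169}-\frac1{2000}>\frac1{200}.
\end{equation}
The bandwidth $\ep_*=\ep(N,2/\gamma)$ is at least $N^{-2/d}/2$, so it belongs to the grid. Inequality \eqref{eq:one} holds for our $I$. For this bandwidth, a large constant $C_1$ and large $n$, it gives
\begin{equation}\label{eq:down}
\Pb\big(S<q-C_1\ell_n^{1/2}N^{-\gamma/2}\big)\le\frac1{800}.
\end{equation}

The $J$ groups of observations behind the statistics $S_{4l,4l+2}$ have a joint law within $J\beta(N)$ of the product law. For independent groups we use Chernoff's bound. By \eqref{eq:up}, for each $\ep$ the event $S^-(\ep)>(1+1/M)^2q$ has probability at most $e^{-J/1600}$. By \eqref{eq:down}, the event $S^-(\ep_*)<q-C_1\ell_n^{1/2}N^{-\gamma/2}$ has probability at most $e^{-J/2400}$. Both bounds are at most $n^{-2}$.

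For large $n$, both $q$ and $\hat q_n^{\rm ad}$ lie in $[0,\log n]$. A union bound over the grid now gives
\[
\E(\hat q_n^{\rm ad}-q)^2\le CM^{-2}+C\ell_nN^{-\gamma}+C(\log n)^2\big(n^{-2}\log n+JN^{-b}\big).
\]
Here $M^{-2}=o(n^{-1})$ if $b>1$, and $M^{-2}\le C(n^{-1}\log^2n)^b$ if $b\le1$. Since $J\asymp\log n$ and $N\asymp n/\log n$, the theorem follows.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt \parsep=0pt}
\item Ahmad, I.A. (1979). Strong consistency of density estimation by orthogonal series methods for dependent variables with applications. Ann. Inst. Statist. Math. 31, 279--288.
\item Berbee, H.C.P. (1979). Random Walks with Stationary Increments and Renewal Theory. Mathematisch Centrum, Amsterdam.
\item Bickel, P.J., Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. Sankhy\=a A 50, 381--393.
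\item Birg\'e, L., Massart, P. (1995). Estimation of integral functionals of a density. Ann. Statist. 23, 11--29.
\item Chesneau, C., Kachour, M., Navarro, F. (2013). A note on the adaptive estimation of a quadratic functional from dependent observations. \.Istatistik 6, 10--26.
\item Corcoran, J.N., Tweedie, R.L. (2002). Perfect sampling from independent Metropolis--Hastings chains. J. Statist. Plann. Inference 104, 297--314.
\item Dehling, H., Philipp, W. (1982). Almost sure invariance principles for weakly dependent vector-valued random variables. Ann. Probab. 10, 689--701.
\item Doukhan, P., Massart, P., Rio, E. (1994). The functional central limit theorem for strongly mixing processes. Ann. Inst. H. Poincar\'e Probab. Statist. 30, 63--82.
\item Efromovich, S., Low, M. (1996). On optimal adaptive estimation of a quadratic functional. Ann. Statist. 24, 1106--1125.
\item Fan, Y., Ullah, A. (1999). On goodness-of-fit tests for weakly dependent processes using kernel method. J. Nonparametr. Stat. 11, 337--360.
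\item Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput. 35, 964--984.
\item Fu, W., Han, Y., Wang, G., Yan, J., Zhang, P., Zhou, Z. (2026). Sharp small-deviation inequalities for sums of independent nonnegative random variables. arXiv:2607.23980.
\item Gin\'e, E., Nickl, R. (2008). A simple adaptive estimator of the integrated square of a density. Bernoulli 14, 47--61.
\item Giraudo, D. (2026). Functional central limit theorems for $U$-statistics of beta-mixing data. arXiv:2605.30999.
\item Hosseinioun, N., Doosti, H., Niroumand, H.A. (2009). Wavelet-based estimators of the integrated squared density derivatives for mixing sequences. Pakistan J. Statist. 25, 341--350.
\item Ibragimov, I.A. (1962). Some limit theorems for stationary processes. Theory Probab. Appl. 7, 349--382.
\item Joly, E., Lugosi, G. (2016). Robust estimation of $U$-statistics. Stochastic Process. Appl. 126, 3760--3773.
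\item K\"allberg, D., Leonenko, N., Seleznjev, O. (2013). Statistical estimation of quadratic R\'enyi entropy for a stationary $m$-dependent sequence. arXiv:1303.1743.
\item K\"allberg, D., Seleznjev, O. (2013). Estimation of quadratic density functionals under $m$-dependence. arXiv:1309.5003.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. Ann. Statist. 24, 659--681.
\item Laurent, B. (2005). Adaptive estimation of a quadratic functional of a density by model selection. ESAIM Probab. Stat. 9, 1--18.
\item Lovas, A., Tukora, M. (2026). Robust nonparametric methods for $\alpha$-mixing sequences via median-of-means. arXiv:2610.15974.
\item Merlev\`ede, F., Peligrad, M., Rio, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. High Dimensional Probability V, IMS Collections 5, 273--292.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. Bull. Amer. Math. Soc. 49, 237--323.
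\item Sang, H., Sang, Y., Xu, F. (2018). Kernel entropy estimation for linear processes. J. Time Series Anal. 39, 563--591.
\item Tsybakov, A.B. (2009). Introduction to Nonparametric Estimation. Springer, New York.
\item Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. Probab. Theory Related Fields 107, 467--492.
\item Xiong, Y., Xu, F. (2024). Kernel entropy estimation for linear processes II. arXiv:2403.19395.
\item Yoshihara, K. (1976). Limiting behavior of $U$-statistics for stationary, absolutely regular processes. Z. Wahrsch. Verw. Gebiete 35, 237--252.
\end{list}}
\end{document}
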